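\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\GK}{\mathcal{G}_K}
\newcommand{\RK}{\mathcal{R}_K}
\DeclareMathOperator{\Var}{Var}

\title{Reshuffling for Landau: a corrected convergence theorem\\ with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variational particle method of Huang and Wang for the Landau equation minimizes a
double sum by a reshuffled gradient method that uses only pairs from a common batch.
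We show that their convergence theorem for this optimizer is false as stated, for every
batch size $B$ smaller than the particle number $N$. We then give a short proof of a
corrected theorem, with the same algorithm, assumptions and learning rates $\alpha$.
The correction consists of a bias term and a variance term, and neither can be removed.
For $L$-smooth losses without self-interaction, such as the Landau loss, we recover the
original inequality with its original constants when $B\ge2$ and $\alpha L\ge 4B/N^2$,
under a mild condition on the variance growth. Even in this class, the inequality can
fail as soon as $\alpha L<B/(24N^2)$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
Collisions in a spatially homogeneous plasma are described by the Landau equation
\begin{equation*}
  \partial_t f=\nabla\cdot\int_{\R^d}C_\gamma A(v-v_*)\,(f_*\nabla f-f\nabla_*f_*)\,\rd v_*\,,
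  \qquad A(z)=|z|^{\gamma}\big(|z|^2I_d-z\otimes z\big)\,.
\end{equation*}
Huang and Wang \cite{HW} discretize it by a JKO scheme with $N$ particles. Each time step
trains a neural network, and because collisions are binary, the loss is a sum over pairs:
\begin{equation}\label{loss}
  \ell(\theta)=\frac1{N^2}\sum_{i,j=1}^N\ell_{i,j}(\theta)\,.
\end{equation}
In every epoch, their optimizer splits the particles at random into batches of size $B$
and takes one gradient step per batch, using the pairs inside that batch. Their main
theorem \cite[Theorem 7]{HW} asserts that, under the hypotheses recalled in
Section~\ref{sec:setup}, the iterates of the first $K$ epochs satisfy
\begin{equation}\label{claim}
  \GK:=\frac1K\sum_{k=0}^{K-1}\E\|\nabla\ell(\theta_k)\|^2
  \ \le\
  \frac{4}{\alpha K}\,[\ell(\theta_0)-\ell_*]+6\sigma^2L^2\alpha^2\frac{N}{B^2}=:\RK\,.
\end{equation}

For ordinary finite sums, nonconvex bounds with an $O(\alpha^2)$ error are due to Nguyen
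et al.\ \cite{Nguyen}, on whose analysis \cite{HW} is modeled, and to Mishchenko, Khaled
and Richt\'arik \cite{MKR}; see \cite{survey} for a recent survey. They depend on every
component being used exactly once per epoch. With inexact gradients the picture changes.
Ajalloeian and Stich \cite{AS} quantify the effect of a bias on stochastic gradient
descent (SGD). Kim et al.\ \cite{Kim} study strongly convex sums with noisy components,
and in their bounds reshuffling improves only the subsampling part of the error. For
pairwise losses, the sampling of pairs and the repartitioning of data are studied in
\cite{Papa,Vogel}.

Our goal is a simple proof of \eqref{claim}. This goal cannot be met in the stated
generality, because \emph{\eqref{claim} is false}: one-dimensional quadratic losses
violate it for every $B<N$. We prove instead that \eqref{claim} holds, under exactly the
hypotheses of \cite{HW}, once two explicit terms are added (Theorem~\ref{thm}). We also
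give conditions under which it holds unchanged (Corollary~\ref{cor}). We know of no
earlier counterexample or correction.

The idea is to freeze the parameter during an epoch. The batches $C_1,\dots,C_n$,
$n=N/B$, then produce the direction
\begin{equation}\label{frozen}
  h(\theta):=\frac1n\sum_{q=1}^n\nabla\ell_{C_q}(\theta)\,,\qquad
  \ell_C:=\frac1{B^2}\sum_{i,j\in C}\ell_{i,j}\,.
\end{equation}
Only $NB$ of the $N^2$ pairs occur in $h$, so in general $h\neq\nabla\ell$. The bias and
the variance of $h$ are the two missing terms. The cost of unfreezing the parameter is
controlled by a single number, the largest $L^2$ norm $S$ of a gradient used in the
epoch. The triangle inequality gives $S\le s+S/8$, where $s$ is the $L^2$ norm of one
frozen batch gradient. This replaces the lemma on summed squared displacements in
\cite{HW}, and no estimate for partial sums along the permutation, as in
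\cite{Nguyen,MKR}, is needed. Viewing an epoch as one inexact gradient step comes from
\cite{Nguyen,MKR}, and separating bias from variance in the descent inequality follows
\cite{AS}.

Section~\ref{sec:conv} contains the corrected theorem and its proof, and
Section~\ref{sec:ex} the counterexamples. Section~\ref{sec:concl} discusses their scope.
The moments of the frozen gradients are computed in Appendix~\ref{app}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Random reshuffling for double sums}\label{sec:conv}
We first fix the algorithm and the hypotheses, both taken from \cite{HW}, and then prove
the corrected estimate.

\subsection{Stochastic optimization}\label{sec:setup}
Let $N=nB\ge2$ and $\theta_0\in\R^{d_\theta}$. Each epoch draws, independently of the
past, a uniformly random ordered partition $(C_1,\dots,C_n)$ of $[N]$ into sets of size
$B$, and computes
\begin{equation}\label{algo}
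  x_0=\theta_k\,,\qquad
  x_q=x_{q-1}-\frac{\alpha}{n}\nabla\ell_{C_q}(x_{q-1})\quad(1\le q\le n)\,,\qquad
  \theta_{k+1}=x_n\,.
\end{equation}
This is \cite[Algorithm 2]{HW} with learning rate $\alpha B/N$. The assumptions are:
\begin{itemize}
  \item[(A.1)] $\ell_*:=\inf\ell>-\infty$.
  \item[(A.2)] Every $\nabla\ell_{i,j}$ is $L$-Lipschitz.
  \item[(A.3)] There are $M\ge0$ and $\sigma>0$ such that, for all $\theta$,
  \[
    V(\theta):=\frac1{N^2}\sum_{i,j=1}^N\|\nabla\ell_{i,j}(\theta)-\nabla\ell(\theta)\|^2
    \le M\|\nabla\ell(\theta)\|^2+\sigma^2\,.
  \]
\end{itemize}
Inequality \eqref{claim} is asserted in \cite{HW} under (A.1)--(A.3) for all
\begin{equation}\label{step}
  0<\alpha\le\frac{1}{L\sqrt{2(3M+2)}}\,\frac BN\,.
\end{equation}

For the Landau scheme with one inner Euler step, and with $s_i=s_\theta(0,v_i)$ the value
of the network at particle $i$, the summands are
\begin{align*}
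  \ell_{i,j}={}&\tfrac12(s_i-s_j)\cdot A(v_i-v_j)(s_i-s_j)\\
  &+2\Delta t\,C_\gamma\big\{A(v_i-v_j):\nabla s_i
   -(d-1)|v_i-v_j|^\gamma(v_i-v_j)\cdot(s_i-s_j)\big\}\,.
\end{align*}
The terms with $i=j$ vanish, or have to be omitted when the kernel is singular. We say
that a loss has \emph{no self-interaction} if $\ell_{i,i}=0$ for all $i$.

\subsection{Convergence analysis}
For a random vector $Z$, write $\|Z\|_{L^2}^2=\E\|Z\|^2$ and $\Var Z=\E\|Z-\E Z\|^2$.
For fixed $\theta$, the bias and the variance of \eqref{frozen} are
\[
  b(\theta):=\E h(\theta)-\nabla\ell(\theta)\,,\qquad w(\theta):=\Var h(\theta)\,.
\]
A direct count, carried out in Lemma~\ref{lem}, gives
\begin{equation}\label{moments}
  \Var\nabla\ell_{C_q}(\theta)\le\frac{2N}{B^2}\,V(\theta)\,,\qquad
  w(\theta)\le\frac{8}{3NB}\,V(\theta)\,.
\end{equation}

\begin{theorem}\label{thm}
Assume (A.1)--(A.3) and \eqref{step}. Then for every $K\ge1$,
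\begin{equation}\label{main1}
  \GK\le\RK+\frac2K\sum_{k=0}^{K-1}\E\big[\|b(\theta_k)\|^2+\alpha L\,w(\theta_k)\big]\,.
\end{equation}
If moreover $80\alpha LM\le NB$, and $\|b\|^2\le\frac14\|\nabla\ell\|^2+\beta^2$
everywhere for a constant $\beta$, then
\begin{equation}\label{main2}
  \GK\le\frac4{\alpha K}\,[\ell(\theta_0)-\ell_*]+4\sigma^2L^2\alpha^2\frac N{B^2}
  +\frac{8\sigma^2L\alpha}{NB}+\frac{16}5\beta^2\,.
\end{equation}
\end{theorem}

\begin{proof}
Put $\tau=\alpha L(n-1)/n$. By \eqref{step},
\begin{equation}\label{tau}
  \tau\le\frac{n-1}{2n^2}\le\frac18\,,\qquad
  2\tau^2(1+nM)\le\frac{(n-1)^2}{n^4}\,\frac{1+nM}{2+3M}
  \le\frac{(n-1)^2}{3n^3}\le\frac4{81}<\frac1{20}\,.
\end{equation}
Condition on $\theta_k=x$, let $g=\nabla\ell(x)$, and evaluate $h,b,w$ at $x$. Let
$G_q=\nabla\ell_{C_q}(x_{q-1})$, and write $G=\frac1n\sum_qG_q=h+r$, so that
$\theta_{k+1}=x-\alpha G$.

We first bound $r$. All batches have the same law, so $\nabla\ell_{C_q}(x)$ has mean
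$g+b$ and an $L^2$ norm $s$ that does not depend on $q$. Let $S=\max_q\|G_q\|_{L^2}$,
which is finite because there are finitely many partitions. By (A.2) and the triangle
inequality,
\[
  \|G_q-\nabla\ell_{C_q}(x)\|_{L^2}\le L\|x_{q-1}-x\|_{L^2}\le\alpha L\,\frac{q-1}{n}\,S\,.
\]
Maximizing over $q$ gives $S\le s+\tau S$. Averaging over $q$ then gives
$\|r\|_{L^2}\le\tau S/2\le\frac47\tau s$. Hence, by \eqref{moments}, (A.3), $N/B^2\le n$
and \eqref{tau},
\begin{equation}\label{drift}
\begin{split}
  3\,\E\|r\|^2\le\tau^2s^2
  &\le2\tau^2\Big(\|g\|^2+\|b\|^2+\frac N{B^2}\big(M\|g\|^2+\sigma^2\big)\Big)\\
  &\le\frac{\|g\|^2+\|b\|^2}{20}+2\sigma^2L^2\alpha^2\frac N{B^2}\,.
\end{split}
\end{equation}

Next, use in turn the $L$-smoothness of $\ell$, the bound $\alpha L\le1$, and
$\|y+z\|^2\le\frac32\|y\|^2+3\|z\|^2$:
\begin{align*}
  \frac2\alpha\big[\E\ell(\theta_{k+1})-\ell(x)\big]
  &\le-2\langle g,\E G\rangle+\alpha L\big(\|\E G\|^2+\Var G\big)\\
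  &\le-\|g\|^2+\|b+\E r\|^2+\alpha L\Var(h+r)\\
  &\le-\|g\|^2+\tfrac32\big(\|b\|^2+\alpha Lw\big)+3\,\E\|r\|^2\,.
\end{align*}
Inserting \eqref{drift}, we obtain
\begin{equation}\label{epoch}
  \frac{19}{20}\|g\|^2\le\frac2\alpha\big[\ell(x)-\E\ell(\theta_{k+1})\big]
  +2\sigma^2L^2\alpha^2\frac N{B^2}+\frac85\|b\|^2+\frac32\alpha Lw\,.
\end{equation}
Take full expectations and average over $k$. The bracket telescopes, and (A.1) gives
\eqref{main1}.

Under the additional hypotheses, $\frac85\|b\|^2\le\frac25\|g\|^2+\frac85\beta^2$, and
\eqref{moments} yields $\frac32\alpha Lw\le\frac1{20}\|g\|^2+4\sigma^2L\alpha/(NB)$.
This leaves $\frac12\|g\|^2$ on the left of \eqref{epoch}, and the same averaging gives
\eqref{main2}.
\end{proof}

\begin{remark}\label{rem:hyp}
By \eqref{step}, $\alpha LM\le\frac BN\sqrt{M/6}$, so the condition $80\alpha LM\le NB$
is automatic when $M\le N^4/1100$. By Lemma~\ref{lem}, the condition on $b$ holds with
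$\beta=0$ if there is no self-interaction and $B\ge2$. For an arbitrary loss it holds
with $\beta^2=\sigma^2N/B^2$ if $4MN\le B^2$.
\end{remark}

\begin{corollary}\label{cor}
Assume (A.1)--(A.3) and \eqref{step}. Then \eqref{claim} holds as written in each of the
following cases:
\begin{enumerate}
  \item $h=\nabla\ell$ for every partition, as happens when $B=N$ or
  $\ell_{i,j}=\phi_i+\psi_j$.
  \item There is no self-interaction, $B\ge2$, $80\alpha LM\le NB$, and
  $\alpha L\ge4B/N^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
In case 1, $b=0$ and $w=0$ in \eqref{main1}. In case 2, \eqref{main2} applies with
$\beta=0$, and $8\sigma^2L\alpha/(NB)\le2\sigma^2L^2\alpha^2N/B^2$.
\end{proof}

\begin{remark}
The argument of \cite{HW} breaks down in two places. The last step in the second lemma of
its Appendix B bounds $\|\nabla\ell(\theta)-\nabla\ell_{i,j}(\theta')\|$ by
$L\|\theta-\theta'\|$, although the gradients belong to different functions. The
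conclusion of that lemma would follow from the identity $h=\nabla\ell$, which is case 1
above. In addition, when the two lemmas are combined, the factor $\alpha L^2B/(2N)$
becomes $\alpha L^2/(2N)$. Without this change the computation ends with $N/B$ in place
of $N/B^2$. In our proof, the factor $N/B^2$ comes from the first bound in
\eqref{moments}.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Counterexamples}\label{sec:ex}
The two examples below show that the bias and the variance each invalidate
\eqref{claim}. In both, $\theta\in\R$, every $\ell_{i,j}=\ell_{j,i}$ is convex, and
$\theta_0$ is arbitrary.

\subsection{A quadratic loss with self-interaction}
\begin{proposition}\label{prop:bias}
Let $n\ge2$ and
\[
  \ell_{i,j}(\theta)=\frac L2\theta^2+\sigma\,\frac{N\delta_{ij}-1}{\sqrt{N-1}}\,\theta\,.
\]
Then (A.1)--(A.3) hold with $M=0$, and for every $\alpha$ satisfying \eqref{step},
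\[
  \lim_{K\to\infty}\GK=\sigma^2\frac{(n-1)^2}{N-1}\ge\frac{\sigma^2N}{4B^2}\,.
\]
Inequality \eqref{claim} fails for all large $K$ if $n\ge3$, and also if $n=2$ and
$\alpha L\le1/5$.
\end{proposition}
\begin{proof}
The linear coefficients have mean $0$ and mean square $\sigma^2$, so
$\ell=\frac L2\theta^2$ and $V=\sigma^2$. Every batch has the same loss
$\ell_C=\frac L2\theta^2+c\,\theta$, with $c=\sigma(n-1)/\sqrt{N-1}$. Thus \eqref{algo}
is gradient descent on this function, and $\ell'(\theta_k)=L\theta_k\to-c$. On the other
hand, $\RK\to6\sigma^2(\alpha Ln)^2/N$, which is less than $c^2$ whenever
$6(\alpha Ln)^2\le(n-1)^2$. Since $\alpha Ln\le\frac12$, this covers both cases.
\end{proof}

For instance, if $N=6$, $B=2$ and $\sigma=1$, the left side of \eqref{claim} tends to
$4/5$, while the limit of the right side is at most $1/4$.

\subsection{A quadratic loss without self-interaction}
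Removing the diagonal does not restore \eqref{claim}, because an error of first order in
$\alpha$ remains. Let $a=N\sigma/\sqrt8$, and let $(a_{ij})$ be the symmetric matrix
whose only nonzero entries on or above the diagonal are
\[
  a_{12}=a_{34}=a\,,\qquad a_{13}=a_{24}=-a\,.
\]

\begin{proposition}\label{prop:var}
Let $n\ge2$ and $B\ge2$. Set $\ell_{i,i}=0$ and
$\ell_{i,j}(\theta)=\frac L2\theta^2+a_{ij}\theta$ for $i\ne j$. Then (A.1)--(A.3) hold
with $M=1/(N-1)$, and for every $\alpha$ satisfying \eqref{step},
\[
  \lim_{K\to\infty}\GK\ge\frac{\sigma^2L\alpha}{4NB}\,.
\]
Inequality \eqref{claim} fails for all large $K$ if $\alpha L<B/(24N^2)$.
\end{proposition}
\begin{proof}
Since $\sum a_{ij}=0$ and $\sum a_{ij}^2=N^2\sigma^2$, we have
$\ell'(\theta)=\frac{N-1}NL\theta$ and $V=\frac1{N-1}|\ell'|^2+\sigma^2$. Put
\[
  \eta=\frac\alpha n\,,\qquad \lambda=1-\eta L\,\frac{B-1}B\in(0,1)\,,\qquad
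  \xi_q=\frac1{B^2}\sum_{i,j\in C_q}a_{ij}\,.
\]
One epoch reads $\theta_{k+1}=\lambda^n\theta_k-\zeta_k$, where the variables
$\zeta_k=\eta\sum_q\lambda^{n-q}\xi_q$ are independent and identically distributed with
mean zero. Hence $\E\theta_k^2\to\E\zeta_0^2/(1-\lambda^{2n})$.

Now $\xi_q=0$ unless $C_q\cap\{1,2,3,4\}$ equals $\{1,2\}$, $\{3,4\}$, $\{1,3\}$ or
$\{2,4\}$, in which case $\xi_q=\pm2a/B^2$. Therefore
\[
  \E\xi_q^2=\frac{2N^2\sigma^2}{B^4}\cdot
  \frac{B(B-1)(N-B)(N-B-1)}{N(N-1)(N-2)(N-3)}\,.
\]
Disjoint pairs in this list carry the same sign, so $\xi_p\xi_q\ge0$ within an epoch.
Dropping the cross terms in $\zeta_0^2$ gives
$\lim_k\E\theta_k^2\ge\eta^2\E\xi_1^2/(1-\lambda^2)$. As $1-\lambda^2\le2(1-\lambda)$
and $B\le N/2$,
\[
  \lim_{K\to\infty}\GK\ge\Big(\frac{N-1}{N}L\Big)^2\frac{\eta^2\,\E\xi_1^2}{2(1-\lambda)}
  =\frac{\sigma^2L\alpha}{NB}\cdot\frac{N-1}{N-3}\cdot\frac{N-B}{N}\cdot\frac{N-B-1}{N-2}
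  \ge\frac{\sigma^2L\alpha}{4NB}\,.
\]
This exceeds $\lim_K\RK=6\sigma^2L^2\alpha^2N/B^2$ when $\alpha L<B/(24N^2)$.
\end{proof}

Both examples satisfy the hypotheses of \eqref{main2}. The first has $M=0$ and
$\beta^2=\sigma^2N/B^2$. The second has $\beta=0$ and
$80\alpha LM\le40B/(N(N-1))\le NB$, since $N\ge4$. The last two terms of \eqref{main2}
are therefore optimal up to absolute constants, and so is the threshold $4B/N^2$ in
Corollary~\ref{cor}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and discussion}\label{sec:concl}
An epoch of \eqref{algo} visits every particle but not every pair, so the cancellation
behind the $O(\alpha^2)$ error of random reshuffling is incomplete. For losses without
self-interaction, what remains is an error of order $\sigma^2L\alpha/(NB)$. Under the
hypotheses of \eqref{main2} with $\beta=0$, the optimizer is still convergent: taking
$\alpha$ of order $K^{-1/2}$ gives $\GK=O(K^{-1/2})$. The new term dominates the
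$O(\alpha^2)$ term only when $\alpha L\lesssim B/N^2$, a very small range for the particle
numbers used in \cite{HW}.

Our counterexamples are abstract losses satisfying (A.1)--(A.3), and are not built from a
neural network. They do not bear on the conservation properties, the entropy dissipation
or the numerical results of \cite{HW}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{A lemma for Theorem \ref{thm}}\label{app}
The lemma concerns one fixed $\theta$, which we omit from the notation. The identity
\eqref{hoeffding} in its proof is a form of the classical variance decomposition for
$U$-statistics \cite{Hoeffding}; see \cite{BG} for finite populations.

\begin{lemma}\label{lem}
The bounds \eqref{moments} hold. Moreover,
\[
  b=\rho\,\Big(\frac1N\sum_{i=1}^N\nabla\ell_{i,i}-\nabla\ell\Big)
  \quad\text{with}\quad\rho=\frac{n-1}{N-1}\le\frac1B\,,
  \qquad\text{and}\qquad\|b\|^2\le\frac N{B^2}V\,.
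\]
\end{lemma}
\begin{proof}
A batch $C$ contains a given index with probability $\pi_1=\frac BN$, and two given
indices with probability $\pi_2=\frac{B(B-1)}{N(N-1)}$. The formula for $b$ follows from
$\pi_2/B^2=(1-\rho)/N^2$ and $(\pi_1-\pi_2)/B^2=\rho/N$. Jensen's inequality then gives
$\|b\|^2\le\rho^2NV$.

Split $V=V_d+V_o$ into the contributions of $i=j$ and $i\ne j$. Let
$D=\sum_{i\in C}\nabla\ell_{i,i}$, and let $d_i$ be $\nabla\ell_{i,i}$ minus its average
over $i$. Since $\sum_id_i=0$, and since centering at the mean minimizes a sum of squares,
\[
  \Var D=(\pi_1-\pi_2)\sum_i\|d_i\|^2\le nB^2V_d\,.
\]
If $B=1$, this proves \eqref{moments}, because $h$ is then deterministic. The case $B=N$
is trivial. So assume $2\le B\le N/2$.

For an unordered pair $P=\{i,j\}$ with $i\neq j$, let
$u_P=\nabla\ell_{i,j}+\nabla\ell_{j,i}$, and let $e_P$ be $u_P$ minus its average over
all pairs. By the Cauchy--Schwarz inequality,
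\[
  X:=\sum_P\|e_P\|^2\le\sum_P\|u_P-2\nabla\ell\|^2\le2N^2V_o\,,\qquad
  Y:=\sum_i\Big\|\sum_{P\ni i}e_P\Big\|^2\le2(N-1)X\,.
\]
Let $\Gamma$ be a random set of pairs, of fixed size, whose law is invariant under
permutations of $[N]$, and let $U=\sum_{P\in\Gamma}u_P$. The probability
$p_m=\Prob(P,Q\in\Gamma)$ depends only on $m=|P\cap Q|$, and
$p_m=p_0+(p_1-p_0)m+(p_2-2p_1+p_0)\mathbf 1_{m=2}$. Summing against
$\langle e_P,e_Q\rangle$ and using $\sum_Pe_P=0$, we get
\begin{equation}\label{hoeffding}
  \Var U=(p_2-2p_1+p_0)X+(p_1-p_0)Y\,.
\end{equation}

First let $\Gamma$ consist of the pairs inside one batch $C$, so that
$B^2\nabla\ell_C=D+U$. Here $p_2=\pi_2\le B^2/N^2$ and $p_0\le p_1=p_2\frac{B-2}{N-2}$.
Thus $\Var U\le\big(p_2+2(N-2)p_1\big)X\le(4B-6)B^2V_o$, and
\[
  B^2\Var\nabla\ell_C\le\Big(\sqrt{nV_d}+\sqrt{(4B-6)V_o}\Big)^2\le(n+4B-6)V\le2NV\,,
\]
where the last step uses $2N-(n+4B-6)=(n-2)(2B-1)+4$.

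Now let $\Gamma$ consist of the pairs inside any of the $n$ batches, so that $NBh-U$ is
deterministic. Here $p_2=\frac{B-1}{N-1}$, $p_1=p_2\frac{B-2}{N-2}$, and
\[
  p_0=p_2\,\frac{(B-2)(B-3)+(N-B)(B-1)}{(N-2)(N-3)}=p_1+p_2\,\frac{N-B}{(N-2)(N-3)}\,.
\]
In \eqref{hoeffding}, the coefficient of $Y$ is negative and that of $X$ equals
$p_2\frac{N-B}{N-3}$. The latter is at most $\frac B{N-1}$, because
$B(N-3)-(B-1)(N-B)=(B-2)^2+N-4\ge0$. Since $N\ge4$, we conclude that
\[
  w=\frac{\Var U}{N^2B^2}\le\frac{2V}{B(N-1)}\le\frac{8V}{3NB}\,.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS}
A.~Ajalloeian and S.~U. Stich.
On the convergence of SGD with biased gradients.
arXiv:2008.00051, 2020.

\bibitem{BG}
M.~Bloznelis and F.~G\"otze.
An Edgeworth expansion for finite-population $U$-statistics.
\emph{Bernoulli}, 6(4), 2000.

\bibitem{survey}
K.~Emmanouilidis.
Random reshuffling: general analysis and improved rates.
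arXiv:2612.42798.

\bibitem{Hoeffding}
W.~Hoeffding.
A class of statistics with asymptotically normal distribution.
\emph{Ann. Math. Statist.}, 19:293--325, 1948.

\bibitem{HW}
Y.~Huang and L.~Wang.
JKO for Landau: a variational particle method for homogeneous Landau equation.
arXiv:2409.12296, 2024.

\bibitem{Kim}
K.~Kim, J.~Ko, Y.-A. Ma, and J.~R. Gardner.
Demystifying SGD with doubly stochastic gradients.
\emph{ICML}, 2024. arXiv:2406.00920.

\bibitem{MKR}
K.~Mishchenko, A.~Khaled, and P.~Richt\'arik.
Random reshuffling: simple analysis with vast improvements.
\emph{NeurIPS}, 2020. arXiv:2006.05988.

\bibitem{Nguyen}
L.~M. Nguyen, Q.~Tran-Dinh, D.~T. Phan, P.~H. Nguyen, and M.~van Dijk.
A unified convergence analysis for shuffling-type gradient methods.
\emph{J. Mach. Learn. Res.}, 22, 2021. arXiv:2002.08246.

\bibitem{Papa}
G.~Papa, S.~Cl\'emen\c{c}on, and A.~Bellet.
SGD algorithms based on incomplete $U$-statistics: large-scale minimization of empirical
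risk. \emph{NIPS}, 2015.

\bibitem{Vogel}
R.~Vogel, A.~Bellet, S.~Cl\'emen\c{c}on, O.~Jelassi, and G.~Papa.
Trade-offs in large-scale distributed tuplewise estimation and learning.
arXiv:1906.09234, 2019.

\end{thebibliography}
\end{document}
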